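# Stochastic Shortest Path from All Starting States at Once

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy optimization for stochastic shortest path (SSP) has low regret from every starting state simultaneously, but at a suboptimal rate. The minimax optimal methods serve only one starting state. We ask how much this simultaneity must cost when costs are adversarial and the transition is known.

In the worst case it costs only a constant factor. With full information, one sequence of deterministic stationary policies has regret $O(\sqrt{DT_{\max}K\ln(SA)})$ from all $S$ states, which is optimal even for a single state. Here $K$ is the number of episodes, $A$ the number of actions, $D$ the diameter, and $T_{\max}$ the largest hitting time of the optimal policy. With bandit feedback from one trajectory per episode, started where the learner chooses, we obtain expected regret $\tilde O(\sqrt{DT_{\max}SAK})$ from every state.

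On individual instances there is a real price. In finite-horizon and discounted models, all states can be served within a factor $O(\sqrt{\ln S})$ of their own minimax regrets. We construct finite-horizon instances where a factor $\Omega(\sqrt{\ln S/\ln\ln S})$ is unavoidable.

## 1 Introduction

In Stochastic Shortest Path (SSP), an agent moves through a Markov Decision Process (MDP) and pays costs until it reaches a goal. A basic fact of planning is that one stationary policy is optimal from every state. This is why a network needs only one routing table per destination, whatever the number of sources. In the online problem, the costs change over $K$ episodes and regret is usually measured from one fixed initial state, so this feature of planning is lost.

Chen, Luo and Rosenberg (2022) point out that Policy Optimization (PO) keeps it. The policies produced by PO have low regret from every state, whereas methods based on occupancy measures are guaranteed only from the initial state. Their analysis of correction terms relies on this property.

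The rates of the two approaches differ, however. With known transition and full information, their bound is $\tilde O(T_\star\sqrt{DK})$, where $D$ is the diameter and $T_\star$ is the hitting time of the optimal policy from the initial state. Taken over all starting states, this becomes $\tilde O(T_{\max}\sqrt{DK})$. For a single state, the minimax rate is $\tilde\Theta(\sqrt{DT_\star K})$ (Chen, Luo and Wei, 2021). A similar gap remains for horizon $H$. The recent PO algorithm of Schlisselberg, Cohen and Mansour (2026) has regret $\tilde O(H^{3/2}\sqrt K)$, while $\tilde O(H\sqrt K)$ is possible from one state (Zimin and Neu, 2013).

This raises a question that, to our knowledge, has not been studied: *what is the price of having low regret from all starting states at once?* Running an optimal algorithm from a uniformly random state does not settle it. That controls only the average regret, and negative regret at one state can hide large regret at another. Our results are as follows.

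- In Section 3, we determine the price on individual instances in which every policy is proper. Any $S$ algorithms, one for each starting state, can be merged into a single sequence of stationary policies. State $s$ loses at most $\Delta(s)\sqrt{2K\ln S}$, where $\Delta(s)$ is the largest difference between two policies' values at $s$. We show that this overhead is optimal up to a constant. In finite-horizon MDPs, the resulting ratio to each state's own minimax regret is $O(\sqrt{\ln S})$, and $\Omega(\sqrt{\ln S/\ln\ln S})$ can be necessary.

- In Section 4, we treat general SSP with full information. Our algorithm plays deterministic stationary policies. With probability $1-\delta$, its regret is at most $5\sqrt{DT_{\max}K\ln(6SA/\delta)}$ from every state. This improves the PO rate by a factor $\sqrt{T_{\max}}$, has no lower-order term, and matches the lower bound for one state.

- In Section 5, we consider bandit feedback from one trajectory per episode, whose starting state the learner chooses. The expected regret from every state is $\tilde O(\sqrt{DT_{\max}SAK})$. Thus $K$ trajectories shared by all states achieve the worst-case rate of $K$ trajectories devoted to one.

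**Techniques** Our main lower bound uses points and lines over the ring $\mathbb Z/2^n$. Starting states are points, and decisions are made on a random line through the starting point. Averaging over these lines makes each point an easy learning problem. A stationary policy, however, sees only the line, and a line is a hard problem.

In general SSP, merging policies with short hitting times can produce a policy with a long one. We therefore plan against a forecast of the cost, plus a small charge per step. The charge cancels the learner's variance at every starting state, so no constraint on hitting times is needed. For bandit feedback, we learn the starting distribution together with the occupancy measure, and use a damped estimator that cancels the stability term of mirror descent on every sample path.

**Related Work** Rosenberg and Mansour (2021) introduced SSP with adversarial costs. Chen, Luo and Wei (2021) found the single-state minimax rates for known transition, and Johnson et al. (2025) showed that a factor $\sqrt{\ln(SA)}$ is needed with full information. Guarantees from every state go back to the local learners of Even-Dar, Kakade and Mansour (2009). Li and Tsuchiya (2026) improve the horizon dependence of PO under bandit feedback, for a fixed initial state. Schlisselberg et al. (2026) ask for $\tilde O(H\sqrt K)$ regret from an algorithm whose decisions use only downstream information. Our algorithms do not have that property, and we do not address that question.

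Closest to Section 4 is the work of Noarov et al. (2023), whose unbiased forecasts serve many source–destination pairs in a deterministic graph. Their bound is obtained edge by edge and grows polynomially with the size of the graph. Forecasting against a set of bets is due to Vovk, Takemura and Shafer (2005); see also Foster and Hart (2021). Our inner loop is the no-regret method for expected variational inequalities (Zhang et al., 2025).

Our merging step combines Blackwell's (1956) condition, in the exponential form used by Blum and Mansour (2007), with the classical replacement of a mixture of policies by a Markov policy (Derman and Strauch, 1966). The phased adversary in our lower bound follows Ben-David, Pál and Shalev-Shwartz (2009) and Gofer et al. (2013). The new part there is an MDP in which this adversary defeats every common policy sequence although each starting state is easy.

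## 2 Preliminaries

An SSP instance consists of a set $\mathcal S$ of $S\ge2$ states, a goal $g\notin\mathcal S$, a set $\mathcal A$ of $A\ge2$ actions, and a transition function $P$ known to the learner. No initial state is singled out.

**Proper Policies and Related Concepts** A stationary policy is *proper* if it reaches $g$ almost surely from every state. We assume that the set $\Pi$ of proper policies is nonempty. For $\pi\in\Pi$, the occupancy measure $q^\pi_s\in\mathbb R_+^{\mathcal S\times\mathcal A}$ counts the expected visits to each state-action pair starting from $s$. The value under a cost function $c$ and the hitting time are
$$V^\pi(s;c)=\langle q_s^\pi,c\rangle,\qquad T^\pi(s)=\|q^\pi_s\|_1 .$$

For every $c>0$, some deterministic proper policy minimizes $V^\pi(s;c)$ over $\Pi$ for all $s$ at once (Bertsekas and Tsitsiklis, 1991), and it can be found by linear programming. Existence extends to $c\ge0$ by taking a limit, since there are finitely many deterministic policies. The *fast policy* is such a minimizer for $c\equiv1$.

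**Learning Protocol** In episode $k=1,\dots,K$, with $K\ge2$, the learner publishes a policy $\pi_k$, possibly drawn at random. The environment chooses $c_k\in[0,1]^{\mathcal S\times\mathcal A}$, which may depend on the past but not on this draw. With full information, the learner then sees $c_k$. Bandit feedback is described in Section 5.

Let $\pi^\star\in\Pi$ be optimal for $\sum_kc_k$ from all states. The regret from $s$ is
$$R_K(s)=\sum_{k=1}^K\Big(V^{\pi_k}(s;c_k)-V^{\pi^\star}(s;c_k)\Big).$$
The same policy $\pi_k$ is evaluated at every $s$. The corresponding regret in action values at $(s,a)$ equals $\sum_{s'\in\mathcal S}P_{s,a}(s')R_K(s')$, so it suffices to consider states.

**Key Parameters and Notations** Let $T_\star(s)=T^{\pi^\star}(s)$, $T_{\max}=\max_sT_\star(s)$, and $D=\max_s\min_{\pi\in\Pi}T^\pi(s)$. Then $1\le D\le T_{\max}$. Comparison with the fast policy gives
$$\sum_kV^{\pi^\star}(s;c_k)\le DK. \tag{1}$$
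Moreover, always playing the fast policy gives $R_K(s)\le K\min\{D,T_\star(s)\}$. We write $[n]=\{1,\dots,n\}$, and $\tilde O$ hides logarithmic factors.

**Flows** A vector $q\ge0$ is a *flow with source* $\mu\in\mathbb R_+^{\mathcal S}$ if, for every $s$,
$$\sum_aq(s,a)=\mu(s)+\sum_{s',a'}q(s',a')P_{s',a'}(s).$$
For example, $q^\pi_s$ is a flow whose source is the unit mass at $s$. A flow induces the policy $\pi_q(a|s)\propto q(s,a)$, defined arbitrarily at states with no flow.

**Lemma 1.** *If every stationary policy is proper and $q$ is a flow with source $\mu$, then $q=\sum_s\mu(s)\,q_s^{\pi_q}$.*

*Proof.* Let $P_\pi$ be the transition matrix of $\pi_q$ on $\mathcal S$. The state marginals of both sides solve $x=\mu+xP_\pi$, and $I-P_\pi$ is invertible. Both sides divide the mass at each state according to $\pi_q$. ∎

## 3 Merging Starting States and Its Price

In this section feedback is full information and every stationary policy is proper. This covers finite-horizon and discounted MDPs, as well as the stacked discounted MDPs of Chen, Luo and Rosenberg (2022). The occupancy measures from each state then form a polytope whose vertices come from deterministic policies. We call an instance *fixed-length* if $T^\pi(s)$ does not depend on $\pi$, as in the finite-horizon and discounted models.

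Our benchmark for state $s$ is the minimax regret $M_K(s)$ on the given instance when only $s$ matters. That is, $M_K(s)$ is the minimum over deterministic algorithms of the maximum of $R_K(s)$ over cost sequences. The minimum is attained by compactness. Randomization does not reduce it, because a random occupancy measure can be replaced by its mean. We also define the range
$$\Delta(s)=\max\big\{V^\pi(s;c)-V^{\pi'}(s;c)\;:\;\pi,\pi'\in\Pi,\ c\in[0,1]^{\mathcal S\times\mathcal A}\big\}.$$

**Algorithm** Suppose that in episode $k$ each state $s$ recommends a policy $\pi_{k,s}$. The learner's *excess* at $s$ is $e_k(s)=V^{\pi_k}(s;c_k)-V^{\pi_{k,s}}(s;c_k)$. States with $\Delta(s)=0$ have no excess and get weight $\mu_k(s)=0$. For the other states, set
$$\mu_k(s)=\frac1{\Delta(s)}\exp\Big(\eta\sum_{j<k}\frac{e_j(s)}{\Delta(s)}\Big),\qquad \eta=\sqrt{\frac{2\ln S}{K}}.$$
The learner publishes the policy induced by the flow $\sum_s\mu_k(s)\,q_s^{\pi_{k,s}}$.

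**Lemma 2.** *For all recommendations, all costs and all $s$, we have $\sum_ke_k(s)\le\Delta(s)\sqrt{2K\ln S}$.*

*Proof.* The flow has source $\mu_k$, so Lemma 1 gives $\sum_s\mu_k(s)e_k(s)=0$ for every $c_k$. Let $W_k=\sum_s\Delta(s)\mu_k(s)$. Since $e^{\eta x}\le\cosh\eta+x\sinh\eta$ for $|x|\le1$,
$$W_{k+1}\le W_k\cosh\eta+\sinh\eta\sum_s\mu_k(s)e_k(s)\le e^{\eta^2/2}W_k .$$
As $W_1\le S$, every state with $\Delta(s)>0$ satisfies $\sum_ke_k(s)/\Delta(s)\le\frac{\ln S}\eta+\frac{\eta K}2$. ∎

Letting each state recommend according to its own minimax algorithm gives the following result (see Appendix A.1).

**Theorem 3.** *There is a deterministic algorithm such that, for every cost sequence and every $s$,*
$$R_K(s)\le M_K(s)+\Delta(s)\sqrt{2K\ln S}.$$
*On fixed-length instances, this implies $R_K(s)\le(1+8\sqrt{\ln S})\,M_K(s)$. On layered MDPs with horizon $H$, it implies $\max_sR_K(s)\le4H\sqrt{K\ln(SA)}$.*

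All starting states share the comparator $\pi^\star$, so one might expect that their algorithms never need to conflict and that the factor $\sqrt{\ln S}$ can be removed. The next theorem rules this out.

**Theorem 4.** *For every integer $n\ge2$, there is a fixed-length instance with two actions and $\ln S=\Theta(n)$, and a set of states $\mathcal S_0$, such that the following hold with $L=n^2$ for every $K\ge n$.*

1. *Every $s\in\mathcal S_0$ has $\Delta(s)\le2L$ and $M_K(s)=O(L\sqrt{K\ln n})$.*
2. *For every randomized algorithm, there are a fixed cost sequence and a state $s\in\mathcal S_0$ with $\mathbb E[R_K(s)]\ge\frac14L\sqrt{Kn}$.*

*The instance can also be taken to be finite-horizon.*

For large $n$, the state in the second statement satisfies
$$\mathbb E[R_K(s)]-M_K(s)=\Omega\big(\Delta(s)\sqrt{K\ln S}\big),\qquad \frac{\mathbb E[R_K(s)]}{M_K(s)}=\Omega\Big(\sqrt{\frac{\ln S}{\ln\ln S}}\Big).$$
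Thus the additive bound of Theorem 3 is tight up to a constant, and the multiplicative bound is tight up to $\sqrt{\ln\ln S}$. The separation persists as $K\to\infty$.

**Analysis highlights** A state in $\mathcal S_0$ is a point $(x,y)$ with $n$-bit coordinates. It leads to a random line through that point. The agent picks a point of this line, one bit at a time. It then lands on a random *predictor* that correctly guesses each bit of the chosen $x$ from the lower bits of the chosen point.

The adversary secretly picks a line and uses $n$ phases of random costs to select a point on it. That point is declared the starting state. Given the point and all the costs, the secret line is still uniform among the lines through the point. Hence the regret on the line transfers to the point.

For a known starting point, the problem is much easier. Once the agent deviates from the bits of that point, the random slope scrambles the remaining bits of $y$, which makes the predictor hard to control. Every policy then induces a distribution over predictors within relative entropy $O(\ln n)$ of one reference distribution. The full proof is in Appendix A.2.

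## 4 Algorithm and Results for Full Information

We now allow improper policies, so $\Delta(s)$ may be infinite. Restricting the recommendations to hitting time $T$ does not keep the merged hitting time of order $T$. On a path of length $T$, merging a left-to-right policy with a right-to-left policy gives a random walk, which needs order $T^2$ steps from the middle. We take a different route.

**Algorithm** The learner draws a forecast $f\in\mathcal C=[0,1]^{\mathcal S\times\mathcal A}$ of the cost and plans against it. The forecast is chosen so that a set of bettors, indexed by $\mathcal I=\mathcal S\cup(\mathcal S\times\mathcal A)$, can gain almost nothing in total from its errors.

- **Planner.** Let $\pi[f]$ be a deterministic proper policy that is optimal from all states for the cost $f+\lambda$.

- **Bets.** Write $\pi=\pi[f]$ and $b_s=\eta(1+\eta T^\pi(s))$. When the true cost is $c$, bettor $i\in\mathcal I$ multiplies its wealth by $m_i(f,c)$, where
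$$m_s(f,c)=\frac{1+b_sV^\pi(s;c)}{1+b_sV^\pi(s;f)},\qquad m_{s,a}(f,c)=\frac{1-\theta c(s,a)}{1-\theta f(s,a)}.$$
Each multiplier is affine in $c$ and equals $1$ at $c=f$. We write $m_i(f,c)=1+\langle\nabla_i(f),c-f\rangle$.

- **Parameter tuning.** Given $T>0$ and $\delta\in(0,1)$, set $\iota=\ln(6SA/\delta)$, $\eta=\sqrt{\iota/(DTK)}$, $\theta=\eta T$ and $\lambda=2\eta D$. If $\theta>1/2$ or $\lambda>1$, play the fast policy throughout. Otherwise run Algorithm 1.

> **Algorithm 1: Planning against forecasts**
>
> Initialize $w_1(i)=1$ for all $i\in\mathcal I$, and let $N=4SAK^2$. For $k=1,\dots,K$:
>
> 1. Define $F_k(f)=\sum_iw_k(i)\nabla_i(f)\big/\sum_iw_k(i)$.
> 2. Set $f^1=0$. For $j<N$, let $f^{j+1}$ be the Euclidean projection of $f^j+\frac1{4K}F_k(f^j)$ onto $\mathcal C$.
> 3. Draw $\hat c_k$ uniformly from $f^1,\dots,f^N$ and publish $\pi_k=\pi[\hat c_k]$.
> 4. Observe $c_k$ and set $w_{k+1}(i)=w_k(i)\,m_i(\hat c_k,c_k)$.

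**Theorem 5.** *For any SSP instance and any $T>0$, with probability at least $1-\delta$, the algorithm above ensures, for all $s$ simultaneously,*
$$R_K(s)\le\Big(2+\frac{3T_\star(s)}{T}\Big)\sqrt{DTK\ln\frac{6SA}{\delta}}.$$
*In particular, $\max_sR_K(s)\le5\sqrt{DTK\ln(6SA/\delta)}$ whenever $T\ge T_{\max}$.*

The proof is in Appendix B. Three choices of $T$ are of interest.

- With $T=T_{\max}$, we obtain the all-state minimax rate. For constant $\delta$, it matches Proposition 8 below, including the logarithm. Chen, Luo and Rosenberg (2022) also assume that $T_{\max}$ is known.
- With $T=T_\star(s_0)$, we obtain the minimax rate for a designated state $s_0$ and keep a $\sqrt K$ guarantee at all other states.
- With $T=1$, we recover the PO rate $\tilde O(T_\star(s)\sqrt{DK})$ at every state.

The policies are exactly stationary, whereas the stacked discounted approximation changes the policy $O(\ln K)$ times within an episode. On the other hand, Algorithm 1 makes $O(SAK^2)$ planning calls per episode. This is polynomial but much more expensive than a PO update.

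**Analysis highlights** Bettor $s$ profits if the forecasts underestimate the learner's cost from $s$. Bettor $(s,a)$ profits if they overestimate the cost of that pair. If nobody gets rich, then the learner's true cost is not much above its forecast cost, and the comparator's forecast cost is not much above its true cost. The planner links these two statements at all states at once.

The difficulty is the second-order term of bettor $s$, which is $\eta\,T^{\pi_k}(s)V^{\pi_k}(s;\hat c_k)$ per episode. The hitting time here can grow like $\sqrt K$. The *forecast* value, however, is at most $2D$, because the planner could have chosen the fast policy. The term is therefore at most $\lambda T^{\pi_k}(s)$, which is exactly the charge included in the planner's objective. Optimality of the plan then replaces it by the comparator's charge $\lambda T_\star(s)$.

**Remark 6.** The proof uses optimality only through the inequality $V^{\pi[f]}(s;f+\lambda)\le\min_{\pi\in\Pi}V^\pi(s;f+\lambda)$. It therefore also applies to an optimistic planner, which may change between episodes. Such a planner returns a policy together with a transition function under which the policy is proper and the left side satisfies this inequality. Theorem 5 then bounds the regret of the optimistic values from all states, which is the form of the property used by Chen, Luo and Rosenberg (2022) for unknown transition. It does not bound the transition estimation error.

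## 5 Algorithm and Results for Bandit Feedback

A fixed starting state gives no information about states that it cannot reach, so we let the learner choose where to start. In episode $k$, the learner publishes a policy and runs it once from a chosen state $s_k$. At the end of the episode it sees $c_k$ at the visited pairs. In this section the cost sequence is fixed in advance, and the learner knows some $T\ge T_{\max}$.

We use the stacked discounted approximation of Chen, Luo and Rosenberg (2022). Let $\bar H=\lceil\log_2(DK)\rceil$. The stacked MDP has states $\mathcal S\times[\bar H+1]$. In layers $h\le\bar H$, costs and transitions are the original ones, and after each step the layer increases with probability $1/(2T)$. In the last layer, every action leads to $g$ at cost $D$. We denote the extended cost function by $\mathring c_k$.

A policy $\pi$ for the stacked MDP defines a policy $\sigma(\pi)$ for the original one. It simulates the layer with a counter and switches to the fast policy in the last layer. The counter starts at $1$ from every state, so it does not record the starting state. The learner publishes $\sigma(\pi_k)$, and $R_K(s)$ is defined using the expected costs of these policies.

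**Algorithm** Let $\mathcal X$ be the set of state-action pairs of the stacked MDP that are reachable from the first layer, and let $d=S+|\mathcal X|$.

- **Decision set.** Let $\mathcal U\subset\mathbb R_+^d$ consist of all pairs $u=(\mu,q)$, where $\mu$ is a distribution on the first layer and $q$ is a flow with source $\mu$. Given $u_k=(\mu_k,q_k)$, the learner sets $\pi_k=\pi_{q_k}$ and draws $s_k\sim\mu_k$.

- **Loss estimator.** Let $n_k(x)$ count the visits to $x\in\mathcal X$, and let $G_k=\langle n_k,\mathring c_k\rangle$. Define
$$\ell_k(x)=\frac{n_k(x)\,\mathring c_k(x)}{q_k(x)},\qquad \ell_k(s)=-\frac{\mathbb I\{s=s_k\}}{\mu_k(s)}\cdot\frac{G_k}{1+\eta G_k}.$$

- **Update.** Let $B_\psi$ be the Bregman divergence of $\psi(u)=-\sum_{i}\ln u(i)$. Set $u_1=\arg\min_{\mathcal U}\psi$ and
$$u_{k+1}=\arg\min_{u\in\mathcal U}\ \eta\langle u,\ell_k\rangle+B_\psi(u,u_k).$$

- **Parameter tuning.** Set $\chi=2\bar HT+D$ and $\eta=\sqrt{d\ln K/(\chi DK)}$. If $\eta\chi>1/4$, play the fast policy throughout instead.

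**Theorem 7.** *For every $s\in\mathcal S$, the algorithm above ensures*
$$\mathbb E[R_K(s)]\le42\,\bar H\sqrt{DTSAK\ln K}.$$

For $T=T_{\max}$, this is the single-state rate of Chen, Luo and Wei (2021) at the state with the largest hitting time. Their lower-bound construction can be adapted to show that the freedom to choose $s_k$ does not improve the dependence on $D$, $T$, $S$ or $K$. The same argument recovers the full-information logarithm of Johnson et al. (2025). Both Theorem 7 and the next statement are proved in Appendix C.

**Proposition 8.** *Let $S\ge8$ be a power of two, $\log_2S\le D_0\le T_0$, and $K\ge ST_0/D_0$. There is an instance with $S$ states, two actions, diameter at most $2D_0$ and all hitting times at most $3T_0$, with the following property. For some state $s$, every algorithm has a fixed cost sequence on which*

- *$\mathbb E[R_K(s)]=\Omega(\sqrt{D_0T_0K\ln S})$ under full information;*
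- *$\mathbb E[R_K(s)]=\Omega(\sqrt{D_0T_0SK})$ under bandit feedback with chosen starting states.*

**Analysis highlights** The coordinates $\mu$ are rewarded by the learner's own cost, and the coordinates $q$ are charged for the flow they carry. Up to the damping factor $1/(1+\eta G_k)$, the comparator "start at $s$ and follow $\pi^\star$" therefore has total expected loss $-\mathbb E[R_K(s)]$. As a result, mirror descent moves trajectories toward the states with large regret.

The log-barrier was used for single-state SSP by Chen, Luo and Wei (2021). Here the damping makes the contribution of the $\mu$ coordinates cancel that of the $q$ coordinates on every sample path. What remains is a bias of at most $2\eta\chi$ times the learner's value from $s$, separately for each $s$.

## 6 Conclusion

Low regret from all starting states is compatible with the minimax rate of SSP. On individual finite-horizon instances, its price is $\sqrt{\ln S}$ up to a factor $\sqrt{\ln\ln S}$, a gap that we have not closed. We also do not know whether one algorithm can achieve $\tilde O(\sqrt{DT_\star(s)K})$ at every $s$ when the hitting times differ widely. Finally, our bandit bound holds in expectation and uses a counter. A high-probability version with stationary policies, and a full treatment of unknown transition, remain open.

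## Appendix A Omitted Details for Section 3

### A.1 Proof of Theorem 3

The first bound is Lemma 2 applied to the $S$ minimax algorithms.

For the second, fix $s$ and let $\pi,\pi',c$ attain $\Delta(s)$. Take $c_k=(1+\epsilon_kc)/2$ with independent uniform signs $\epsilon_k$, and let $Z=\sum_k\epsilon_k$. Let $\tau$ be the hitting time from $s$, which is common to all policies. Every learner has expected total cost $K\tau/2$. The better of $\pi$ and $\pi'$ in hindsight has expected total cost
$$\frac{K\tau}2+\frac12\,\mathbb E\min\big\{ZV^\pi(s;c),\,ZV^{\pi'}(s;c)\big\}=\frac{K\tau}2-\frac{\Delta(s)}4\,\mathbb E|Z| .$$
Lemma 15 gives $M_K(s)\ge\Delta(s)\sqrt{K/32}$. Hence $\Delta(s)\sqrt{2K\ln S}\le8\sqrt{\ln S}\,M_K(s)$.

For the third, note that $\Delta(s)\le H$. Lemma 14, with the uniform distribution on each remaining layer as reference, gives $M_K(s)\le2H\sqrt{K\ln(SA)}$. ∎

### A.2 Proof of Theorem 4

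**Extra Notations** Let $\mathcal R=\mathbb Z/2^n$. For $x\in\mathcal R$, let $x_1,\dots,x_n$ be its bits, starting from the least significant. A *point* is a pair $z=(x,y)\in\mathcal R^2$. Its *prefix* of length $h$ is
$$z[h]=(h,\ x\bmod2^h,\ y\bmod2^h).$$
Let $\kappa(z,z')$ be the largest $h\in\{0,\dots,n\}$ with $z[h]=z'[h]$.

A *predictor* $\omega$ maps each prefix of length less than $n$ to a bit. It is *right on bit $h$* of $z=(x,y)$ if $\omega(z[h-1])=x_h$.

Given a finite multiset $\Omega$ of predictors, let $\phi$ be the uniform distribution on it. Let $\Omega_z$ consist of the predictors that are right on all bits of $z$. For $0\le h<n$, let $E_h(z)$ consist of those whose first mistake on $z$ is at bit $h+1$, and let $E_n(z)=\Omega_z$. The sets $E_0(z),\dots,E_n(z)$ partition $\Omega$.

The set of all predictors is too large to use as states, so we first take a sample.

**Lemma 9.** *There is a multiset $\Omega$ of $32n4^n$ predictors such that, for all $z,z'$ and $h$,*
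$$\phi(\Omega_z)\ge2^{-n-1},\qquad \phi(\Omega_z\cap\Omega_{z'})\le2^{\kappa(z,z')+2-2n},\qquad \phi(E_h(z))\le2^{1-h}.$$

*Proof.* Consider a uniformly random predictor. The first event has probability $2^{-n}$, and the third has probability at most $2^{-h}$. The second prescribes values on at least $2n-\kappa(z,z')-1$ distinct prefixes, so it has probability at most $2^{\kappa(z,z')+1-2n}$.

Each of these three numbers is at least $4^{-n}$, and each claimed inequality allows a factor of two. Draw $32n4^n$ predictors independently. By the multiplicative Chernoff bounds, each inequality fails with probability at most $\exp(-32n/8)=e^{-4n}$. There are at most $2\cdot16^n$ inequalities, and $2\cdot16^ne^{-4n}<1$. ∎

**The instance** The actions are $0$ and $1$. There are three kinds of states.

- *Points* $z=(x,y)$, which form $\mathcal S_0$. Under either action, the next state is $(\alpha,\ y-\alpha x,\ \varnothing)$, with $\alpha$ uniform in $\mathcal R$.
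- *Line states* $(\alpha,\beta,v)$, where $\alpha,\beta\in\mathcal R$ and $v$ is a string of fewer than $n$ bits. The action is appended to $v$. When this completes the $n$ bits of some $x'\in\mathcal R$, we say that the agent has *chosen* the point $z'=(x',\alpha x'+\beta)$. The next state is then uniform in $\Omega_{z'}$.
- *Predictors* $\omega\in\Omega$. Under either action, the agent reaches $g$ with probability $1/L$ and otherwise stays.

There are $S=8^n+32n4^n$ states, and the instance is fixed-length. The hitting time from a point is $n+1+L\le2L$, so $\Delta(z)\le2L$.

**Each point is easy** Fix a starting point $z^*=(x^*,y^*)$.

**Lemma 10.** *There is a distribution $\nu$ on $\Omega$ such that, under every policy, the law $p$ of the predictor reached from $z^*$ satisfies $\mathrm{KL}(p\,\|\,\nu)\le\ln(32(n+1)^2)$.*

*Proof.* Give each $\omega\in E_h(z^*)$ the mass $2^h\phi(\omega)/(2(n+1))$. By Lemma 9, the total mass is at most $1$. Let $\nu$ be the normalization, which is at least as large at every $\omega$.

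By convexity, it suffices to consider a deterministic policy. On the line through $z^*$ with slope $\alpha$, it chooses a point
$$z(\alpha)=\big(x(\alpha),\ y^*+\alpha(x(\alpha)-x^*)\big).$$
Let $h(\alpha)=\kappa(z(\alpha),z^*)$. Agreement of the first coordinates modulo $2^h$ implies agreement of the second. Thus $h(\alpha)$ is the largest $h\le n$ such that $2^h$ divides $x(\alpha)-x^*$.

If $h(\alpha)<n$, the two points share their prefix of length $h(\alpha)$ and differ in the next bit of $x$. Consequently, in all cases,
$$\Omega_{z(\alpha)}\subseteq E_{h(\alpha)}(z^*).$$

We have $p(\omega)=\phi(\omega)\,\mathbb E_\alpha\big[\mathbb I\{\omega\in\Omega_{z(\alpha)}\}/\phi(\Omega_{z(\alpha)})\big]$. Let $\alpha,\alpha'$ be independent and uniform, and write $\kappa=\kappa(z(\alpha),z(\alpha'))$. Expanding the square and using the inclusion above, followed by Lemma 9, gives
$$
\begin{aligned}
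\sum_\omega\frac{p(\omega)^2}{\nu(\omega)}
&\le2(n+1)\,\mathbb E\left[\mathbb I\{h(\alpha)=h(\alpha')\}\,2^{-h(\alpha')}\,\frac{\phi(\Omega_{z(\alpha)}\cap\Omega_{z(\alpha')})}{\phi(\Omega_{z(\alpha)})\,\phi(\Omega_{z(\alpha')})}\right]\\
&\le32(n+1)\,\mathbb E\left[\mathbb I\{h(\alpha)=h(\alpha')\}\,2^{\kappa-h(\alpha')}\right].
\end{aligned}\tag{2}
$$

Fix $\alpha'$ and let $h=h(\alpha')$. The indicator in (2) forces $\kappa\ge h$. Suppose $\kappa\ge i$ for some $h\le i\le n$. Then both coordinates of $z(\alpha)$ and $z(\alpha')$ agree modulo $2^i$, so
$$(\alpha-\alpha')\,(x(\alpha')-x^*)\equiv0\pmod{2^i}.$$
By the definition of $h$, this implies $\alpha\equiv\alpha'\pmod{2^{i-h}}$, an event of probability $2^{h-i}$.

Given $\alpha'$, the last expectation in (2) is therefore at most $\sum_{i=h}^n2^{i-h}2^{h-i}\le n+1$. Jensen's inequality gives $\mathrm{KL}(p\|\nu)\le\ln\sum_\omega p(\omega)^2/\nu(\omega)$, which completes the proof. ∎

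An occupancy measure from $z^*$ consists of one distribution for each of the first $n+1$ steps, together with $L$ times a distribution on $\Omega\times\{0,1\}$. Take the reference $q_0$ to be uniform on each of the first $n+1$ layers, and set $q_0(\omega,a)=L\nu(\omega)/2$. By Lemma 10, every occupancy measure from $z^*$ has relative entropy to $q_0$ at most
$$(n+1)\ln(2S)+L\ln(64(n+1)^2)=O(L\ln n).$$
Its total mass is at most $2L$. Lemma 14 now gives $M_K(z^*)=O(L\sqrt{K\ln n})$, which proves the first statement.

**The points together are hard** Draw $(\alpha,\beta)$ uniformly from $\mathcal R^2$. Independently, draw i.i.d. uniform bits $\xi_1,\dots,\xi_K$. Divide the first $nm$ episodes into $n$ phases of length $m=\lfloor K/n\rfloor\ge K/(2n)$.

Let $x_h^*$ be the majority bit of phase $h$, with ties resolved as $0$. These bits define $x^*\in\mathcal R$ and the point $z^*=(x^*,y^*)$, where $y^*=\alpha x^*+\beta$. In an episode $k$ of phase $h$, set
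$$c_k(\omega,a)=\mathbb I\{\omega(z^*[h-1])\ne\xi_k\}.$$
All other costs, including those of leftover episodes, are zero.

We compute the learner's cost by conditioning in two ways. First, given the bits, the pair $(\alpha,y^*)$ is uniform on $\mathcal R^2$. The costs are a function of the bits and $y^*$. Hence $\alpha$ is uniform and independent of the triple consisting of $z^*$, the costs and the learner's policies. It can therefore stand for the random slope in the transition out of $z^*$, which gives
$$\mathbb E\,V^{\pi_k}(z^*;c_k)=\mathbb E\,V^{\pi_k}\big((\alpha,\beta,\varnothing);c_k\big). \tag{3}$$

Second, $z^*[h-1]$ is determined by $(\alpha,\beta)$ and the bits of the first $h-1$ phases. Let $k$ be in phase $h$, and condition on $(\alpha,\beta)$, the bits $\xi_1,\dots,\xi_{k-1}$ and the learner's randomness. This determines $\pi_k$ and $z^*[h-1]$, while $\xi_k$ remains uniform. Every predictor then has mean cost $1/2$ per step, so the right side of (3) equals $L/2$. The learner's expected total cost from $z^*$ is thus $Lnm/2$.

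Now consider the stationary policy that plays the bits of $x^*$ on every line. From $z^*$ it always chooses $z^*$, so it reaches a predictor with $\omega(z^*[h-1])=x^*_h$ for every $h$. Its cost in phase $h$ is $L$ times the number of minority bits in that phase. By Lemma 15, this number has mean at most $m/2-\frac12\sqrt{m/2}$. Therefore
$$\mathbb E[R_K(z^*)]\ge\frac{nL}2\sqrt{\frac m2}\ge\frac L4\sqrt{Kn}.$$
The point $z^*$ and the costs are independent of the learner's randomness, so some realization of them satisfies the second statement.

Finally, to obtain a finite-horizon instance, replace each predictor's self-loop by a path of $L$ states that all carry that predictor. We still have $\ln S=\Theta(n)$. Use the reference $\nu(\omega)/2$ on each of the $L$ new layers. Both arguments are then unchanged. ∎

## Appendix B Omitted Details for Section 4

In Lemmas 11 and 12 we assume $\theta\le1/2$ and $\lambda\le1$.

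**Lemma 11.** *Let $f,c\in\mathcal C$ and $\pi=\pi[f]$. Then $\|\nabla_i(f)\|_2\le2$ for all $i\in\mathcal I$, and*
$$\ln m_s(f,c)\ge\eta\big(V^\pi(s;c)-V^\pi(s;f+\lambda)\big),\qquad \ln m_{s,a}(f,c)\ge\theta\big(f(s,a)-(1+\theta)c(s,a)\big).$$

*Proof.* Write $v=V^\pi(s;c)$, $\hat v=V^\pi(s;f)$ and $t=T^\pi(s)$. Comparing $\pi$ with the fast policy gives
$$\hat v+\lambda t\le(1+\lambda)D\le2D.$$
Since $\lambda=2\eta D$, it follows that $\eta\hat v\le\lambda$ and $\eta t\le1$. Also $v\le t$. Using $e^x\le1+x+x^2$ on $[0,1]$, we get
$$1+b_sv\ge1+\eta v+\eta^2v^2\ge e^{\eta v},\qquad 1+b_s\hat v\le e^{\eta\hat v+\eta^2t\hat v}\le e^{\eta(\hat v+\lambda t)}.$$
This proves the bound on $m_s$. The bound on $m_{s,a}$ follows from $-x-x^2\le\ln(1-x)\le-x$ on $[0,1/2]$, together with $c(s,a)^2\le c(s,a)$.

Finally, $\nabla_s(f)=b_sq_s^\pi/(1+b_s\hat v)$ has norm at most $b_st\le2$, and $\nabla_{s,a}(f)$ has norm at most $\theta/(1-\theta)\le1$. ∎

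**Lemma 12.** *With probability at least $1-\delta$, we have $\ln w_{K+1}(i)\le\iota$ for all $i\in\mathcal I$.*

*Proof.* Fix an episode $k$ and condition on the past, which determines $f^1,\dots,f^N$. Apply Lemma 13 with step size $1/(4K)$ and $\|F_k\|_2\le2$. For every $c\in\mathcal C$,
$$\frac1N\sum_{j=1}^N\langle F_k(f^j),c-f^j\rangle\le\frac1N\Big(2SAK+\frac N{2K}\Big)=\frac1K .$$

Let $W_k=\sum_iw_k(i)$. By construction,
$$W_{k+1}=W_k\big(1+\langle F_k(\hat c_k),c_k-\hat c_k\rangle\big).$$
Given the past, $c_k$ is independent of the draw of $\hat c_k$. Hence $\mathbb E[W_{k+1}]\le(1+1/K)\,\mathbb E[W_k]$, and so $\mathbb E[W_{K+1}]\le e(S+SA)\le6SA$. All wealths are positive, so Markov's inequality completes the proof. ∎

### B.1 Proof of Theorem 5

If $\theta>1/2$, then $DK\le2\sqrt{DTK\iota}$. If $\lambda>1$, then $T_\star(s)K\le2T_\star(s)\sqrt{DK\iota/T}$. In either case, the fast policy satisfies the claimed bound.

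Otherwise, suppose the event of Lemma 12 holds. Summing Lemma 11 over episodes gives, for all $s$ and $a$,
$$\sum_kV^{\pi_k}(s;c_k)\le\sum_kV^{\pi_k}(s;\hat c_k+\lambda)+\frac\iota\eta,\qquad \sum_k\hat c_k(s,a)\le(1+\theta)\sum_kc_k(s,a)+\frac\iota\theta .$$
Since $\pi_k$ is optimal for $\hat c_k+\lambda$ from every state,
$$
\begin{aligned}
\sum_kV^{\pi_k}(s;c_k)
&\le\Big\langle q_s^{\pi^\star},\sum_k\hat c_k\Big\rangle+\lambda KT_\star(s)+\frac\iota\eta\\
&\le(1+\theta)\sum_kV^{\pi^\star}(s;c_k)+T_\star(s)\Big(\frac\iota\theta+\lambda K\Big)+\frac\iota\eta .
\end{aligned}
$$
By (1), this yields
$$R_K(s)\le\theta DK+\frac\iota\eta+T_\star(s)\Big(\frac\iota\theta+\lambda K\Big).$$
The first two terms each equal $\sqrt{DTK\iota}$, and the expression in parentheses equals $3\sqrt{DK\iota/T}$. ∎

## Appendix C Omitted Details for Section 5

### C.1 Proof of Theorem 7

Let $\Lambda=\sqrt{d\chi DK\ln K}$. Since $d\le3SA\bar H$ and $\chi\le3\bar HT$, it suffices to prove $\mathbb E[R_K(s)]\le14\Lambda$. If $\eta\chi>1/4$, then $DK\le4\Lambda$ and the fast policy suffices. From now on assume $\eta\chi\le1/4$.

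**Properties of the stacked MDP** Let $\mathring V_k(s)$ be the value of $\pi_k$ from $(s,1)$ under $\mathring c_k$. Let $\mathring V^\star_k(s)$ be the corresponding value of the policy that follows $\pi^\star$ in every layer. We use three facts adapted from Chen, Luo and Rosenberg (2022, Section 3).

- The expected cost of $\sigma(\pi_k)$ from $s$ is at most $\mathring V_k(s)$. This holds because the fast policy has expected cost at most $D$.
- All values and action values in the stacked MDP are at most $\chi$. This holds because each of the first $\bar H$ layers takes at most $2T$ steps in expectation.
- We have $\mathring V^\star_k(s)\le V^{\pi^\star}(s;c_k)+1/K$. Indeed, $\pi^\star$ takes at most $T$ steps in expectation from any state, so it moves on from each layer with probability at most $1/2$. It therefore pays the terminal cost $D$ with probability at most $2^{-\bar H}\le1/(DK)$.

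The set $\mathcal U$ is a compact polytope. It contains a strictly positive point, given by the uniform source and the uniform policy, so the iterates are well defined.

**A pathwise inequality** Let $r(i)=\eta\,u_k(i)\ell_k(i)$. For $x\in\mathcal X$, we have $r(x)=\eta\,n_k(x)\mathring c_k(x)\ge0$, and these terms sum to $\eta G_k$. Among the coordinates of $\mu$, only $r(s_k)$ can be nonzero, and $1+r(s_k)=1/(1+\eta G_k)$. Hence $r(i)>-1$ for all $i$, and
$$\prod_i(1+r(i))=\frac{\prod_{x\in\mathcal X}(1+r(x))}{1+\eta G_k}\ge1. \tag{4}$$

Define $\tilde u(i)=u_k(i)/(1+r(i))$, and recall that
$$B_\psi(u,v)=\sum_i\Big(\frac{u(i)}{v(i)}-1-\ln\frac{u(i)}{v(i)}\Big).$$
For every positive $u$, direct substitution gives
$$B_\psi(u,\tilde u)=B_\psi(u,u_k)+\eta\langle u,\ell_k\rangle-\sum_i\ln(1+r(i)).$$
In particular, $u_{k+1}$ is the Bregman projection of $\tilde u$ onto $\mathcal U$. Thus $B_\psi(u,u_{k+1})\le B_\psi(u,\tilde u)$ for every positive $u\in\mathcal U$. Using (4) and telescoping, we obtain
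$$-\sum_k\langle u,\ell_k\rangle\le\frac{B_\psi(u,u_1)}\eta . \tag{5}$$

**Taking expectations** Let $\mathbb E_k$ denote expectation given the past. By Lemma 1, $\mathbb E_k[n_k]=q_k$, and so $\mathbb E_k[\ell_k(x)]=\mathring c_k(x)$.

If the successive costs in the episode are $\gamma_1,\gamma_2,\dots$, then $G_k^2\le2\sum_i\gamma_i\sum_{j\ge i}\gamma_j$. Given the trajectory up to the $i$-th action, the inner sum has mean at most $\chi$. Hence $\mathbb E_k[G_k^2\mid s_k=s]\le2\chi\mathring V_k(s)$. Since $G/(1+\eta G)\ge G-\eta G^2$,
$$-\mathbb E_k[\ell_k(s)]\ge(1-2\eta\chi)\,\mathring V_k(s).$$

Fix $s$. Let $u^\star\in\mathcal U$ consist of the unit source at $(s,1)$ and the flow obtained by following $\pi^\star$. This point is not random, because the costs are fixed in advance. Apply (5) to
$$u=(1-1/K)\,u^\star+u_1/K .$$
First-order optimality of $u_1$ and the inequality $u\ge u_1/K$ give $B_\psi(u,u_1)\le\psi(u)-\psi(u_1)\le d\ln K$. Also, $\mathbb E\langle u_1,\ell_k\rangle\le\langle q_1,\mathring c_k\rangle\le\chi$. Since $K\ge2$, we conclude that
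$$(1-2\eta\chi)\,\mathbb E\sum_k\mathring V_k(s)-\sum_k\mathring V^\star_k(s)\le\frac{2d\ln K}\eta+2\chi .$$

By (1), $\sum_k\mathring V^\star_k(s)\le DK+1\le2DK$. Rearranging with $1-2\eta\chi\ge1/2$ and returning to the original MDP gives
$$\mathbb E[R_K(s)]\le8\eta\chi DK+\frac{4d\ln K}\eta+4\chi+1=12\Lambda+4\chi+1 .$$
Finally, $1\le4\chi\le1/\eta\le\Lambda$, so the right side is at most $14\Lambda$. ∎

### C.2 Proof of Proposition 8

Take a deterministic binary tree with root $s$ and $N=S/2$ leaves, together with one extra state. At a leaf, the action *stay* reaches $g$ with probability $1/T_0$ and otherwise remains at the leaf. The other action moves to the extra state. There, each step costs $1$ and reaches $g$ with probability $1/D_0$. The diameter is at most $\log_2S+D_0\le2D_0$, and every hitting time is at most $3T_0$.

Let $\zeta=\ln N$ for full information and $\zeta=N$ for bandit feedback. Set
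$$p=\frac{D_0}{2T_0},\qquad \varepsilon=\sqrt{\frac{p\zeta}{8K}}\le\frac p2 .$$
Draw a leaf $I$ uniformly. The costs of *stay* are independent Bernoulli variables across leaves and episodes, with mean $p-\varepsilon$ at $I$ and mean $p$ elsewhere. All remaining costs are zero.

Let $\rho_k(i)$ be the probability that the $k$-th published policy, started at the root, enters $g$ from leaf $i$. Its expected number of *stay* steps at $i$ is $T_0\rho_k(i)$. Since $D_0\ge T_0p$, its mean cost is at least $T_0p-T_0\varepsilon\rho_k(I)$. Going to $I$ and staying has mean cost $T_0(p-\varepsilon)$.

Let $\hat I$ equal $i$ with probability $\frac1K\sum_k\rho_k(i)$, and a dummy value with the remaining probability. Then
$$\mathbb E[R_K(s)]\ge T_0\varepsilon K\,\Pr(\hat I\ne I).$$

With full information, the mutual information between $I$ and the costs is at most $K\cdot\mathrm{KL}(\mathrm{Ber}(p-\varepsilon)\|\mathrm{Ber}(p))\le2K\varepsilon^2/p$. Fano's inequality gives
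$$\Pr(\hat I=I)\le\frac{2K\varepsilon^2/p+\ln2}{\ln N}\le\frac34 .$$

With bandit feedback, an episode reveals the cost of at most one leaf, wherever it starts. Let $\mathbb P_0$ be the law of the observations when all means equal $p$, and let $\mathbb P_i$ be their law given $I=i$. The chain rule gives $\sum_i\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le4K\varepsilon^2/p$. By the inequalities of Pinsker and Jensen,
$$\Pr(\hat I=I)\le\frac1N+\sqrt{\frac{2K\varepsilon^2}{pN}}\le\frac34 .$$

In both cases $\mathbb E[R_K(s)]\ge\sqrt{D_0T_0\zeta K}/16$. Some fixed cost sequence attains at least this average. ∎

## Appendix D Auxiliary Lemmas

**Lemma 13** (online gradient ascent; Zinkevich, 2003). *Let $\mathcal C$ be closed and convex, let $f^1\in\mathcal C$, and let $f^{j+1}$ be the projection of $f^j+\epsilon F^j$ onto $\mathcal C$, where $\epsilon>0$ and the vectors $F^j$ are arbitrary. Then, for all $c\in\mathcal C$,*
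$$\sum_{j=1}^N\langle F^j,c-f^j\rangle\le\frac{\|c-f^1\|_2^2}{2\epsilon}+\frac\epsilon2\sum_{j=1}^N\|F^j\|_2^2 .$$

**Lemma 14** (entropic mirror descent; see Zimin and Neu, 2013). *Let $\mathcal Q\subset\mathbb R_+^d$ be compact and convex, and let $q_0>0$. Suppose that every $q\in\mathcal Q$ satisfies $\|q\|_1\le\tau$ and*
$$\sum_i\Big(q(i)\ln\frac{q(i)}{q_0(i)}-q(i)+q_0(i)\Big)\le B.$$
*Then entropic mirror descent, started at the projection of $q_0$ with step size $\sqrt{B/(\tau K)}$, has regret at most $2\sqrt{\tau BK}$ over $\mathcal Q$ against any $K$ cost vectors in $[0,1]^d$.*

**Lemma 15** (Khinchin's inequality; Szarek, 1976). *A sum $Z$ of $m$ independent uniform signs satisfies $\mathbb E|Z|\ge\sqrt{m/2}$.*
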